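# How Many Clients Must Speak in Federated Multi-Armed Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the approximate model of federated multi-armed bandits (FMAB), each client holds a random copy of the global bandit. Shi and Shen (2021) achieve $O(\log T)$ regret in this model and argue that logarithmic communication is unavoidable, because logarithmically many clients must be sampled. A sampled client, however, need not speak. We determine the trade-off between exploration loss and the number of uploads when clients may stay silent. For some subgaussian populations, silence cannot improve the order of communication. For Gaussian populations, an exploration loss of $e^b\log T$ allows exactly $(1+o(1))\sqrt{H/(2b)}\log T$ uploads among policies that are consistent on the whole subgaussian model, where $H=\sum_{k\ne k_*}\sigma_c^2/\Delta_k^2$. If the population is known to be Gaussian, the saving is exponential in $\sqrt b$. In that case $1+o(1)$ uploads suffice for the entire system once $b$ passes a sharp threshold at $\sigma_c^2(\log\log T)^2/(2\Delta^2)$. The lower bounds allow arbitrary interaction and messages of unlimited length.

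## 1 Introduction

Federated multi-armed bandits (Shi and Shen 2021) ask a server to learn a global bandit through clients with heterogeneous local bandits. In the approximate model, local means are drawn around the global means from $\sigma_c$-subgaussian distributions. One client therefore carries bounded information, however long she plays. The Fed2-UCB algorithm uses $O(\sigma_c^2\Delta^{-2}\log T)$ uploads when suitably tuned, where $\Delta$ is the smallest gap. Its authors regard logarithmic communication as unavoidable, given the number of clients required.

That argument assumes that every sampled client reports. The server can instead announce a rare condition and ask only the clients who meet it to respond. A response is then very informative, and so is the lack of one. The price is the exploration done by the many clients who never respond.

In this work we find how far this can go. We charge for uploads, leave the downlink free, and allow an exploration loss of $e^b\log T$, where $b\to\infty$ and $b=o(\log T)$. There are three regimes.

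- **Worst-case populations.** For two-point populations, $\Omega(\sigma_c^2\Delta^{-2}\log T)$ uploads are necessary for every $b$. The communication of Fed2-UCB is thus order-optimal in the worst case, even against policies that use silence.

- **Gaussian populations, subgaussian guarantee.** Suppose the policy must be consistent on the whole subgaussian model and the population happens to be Gaussian with variance $\sigma_c^2$. The optimal number of uploads is then $(1+o(1))\sqrt{H/(2b)}\log T$, and a new algorithm, Fed-Tail, attains it. Any order above $\sqrt{\log T}$ is possible, but $O(\sqrt{\log T})$ is not.

- **Populations known to be Gaussian.** The optimal number is $\exp(-(1+o(1))\Delta\sqrt{2b}/\sigma_c)\log T$, up to an additive $1+o(1)$. A second algorithm, Fed-Veto, attains it. A single upload can therefore serve any fixed number of arms over the whole horizon.

To our knowledge, these are the first consistent policies for the approximate model with $o(\log T)$ uploads, and the first lower bounds for it that account for silence.

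## 2 Problem Formulation

There are $K\ge2$ arms and a known horizon $T$. We write $L=\log T$.

**Clients.** The server may admit new clients in any slot, and it admits client 1 in the first slot. The total number of clients is bounded by an arbitrary finite function of $T$. An admitted client stays until time $T$ and pulls one arm per slot. Her decisions depend on her own observations, her private randomness and the server's broadcasts.

**Server.** The server sees only uploads. Its admissions and broadcasts may depend on all earlier uploads and on its own randomness. All clients, including new ones, know the past broadcasts.

**Communication cost.** In each slot, each client either stays silent or uploads an arbitrary message at cost $C$. The downlink is free, as in Reddy, Karthik, and Tan (2023). The regret formula of Shi and Shen instead charges every admitted client in every communication round. Our lower bounds also hold under that accounting. Our upper bounds require silence and the downlink to be free.

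### 2.1 The Approximate Model

Client $m$ has local means $\mu_{k,m}\sim\phi_k$, where $\phi_k$ has mean $\mu_k$. These are independent across clients and across arms, as in the proof of Theorem 1 of Shi and Shen. Given the local means, observations are independent. Those of arm $k$ follow a $\sigma$-subgaussian law with mean $\mu_{k,m}$ that depends only on $k$ and $\mu_{k,m}$. The constants $\sigma$ and $\sigma_c>0$ are known.

The optimal arm $k_*$ is unique and has mean $\mu_*$. Let
$$\Delta_k=\mu_*-\mu_k,\qquad \Delta=\min_{k\ne k_*}\Delta_k,\qquad H=\sum_{k\ne k_*}\frac{\sigma_c^2}{\Delta_k^2}.$$
The class $\mathcal S$ contains all instances in which every $\phi_k$ is $\sigma_c$-subgaussian. Its subclass $\mathcal N$ contains those with $\phi_k=N(\mu_k,\sigma_c^2)$ for all $k$.

**Regret definition.** Let $R_e(T)$ be the expected sum of $\Delta_k$ over all pulls by all clients, and let $U(T)$ be the expected number of uploads. The regret is
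$$R(T)=R_e(T)+C\,U(T).$$
A policy is *consistent* on a class if $R_e(T)\le T^{o(1)}$ on each instance of that class. A *budget* is a sequence $b=b(T)$ with $b\to\infty$ and $b=o(L)$. On each instance, a consistent policy satisfies $R_e\le Le^b$ for some budget.

All asymptotics are for a fixed instance as $T\to\infty$. Inequalities are asserted for sufficiently large $T$, and implicit constants may depend on the instance.

## 3 Fed-Tail for Approximate FMAB

### 3.1 Challenges and Main Ideas

The first challenge is to bound what an interactive protocol learns from silence. We show that the divergence of the transcript is at most a sum of divergences of single censored observations. Each term can be charged to the event that its client speaks. The exploration loss then limits how unusual the speakers can be.

The second challenge is to attain this limit. Take $\sigma_c=1$. Among $e^b$ Gaussian clients, about one deviates by $\sqrt{2b}$ in a prescribed direction. If she lies $u_k$ below the mean on arm $k$, she supplies about $u_k\Delta_k$ units of evidence against that arm. Choosing $u_k\propto1/\Delta_k$ lets one upload count against all suboptimal arms at once, which produces the factor $\sqrt H$.

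Such a joint test has a weakness: an unexpectedly heavy tail on one arm can mask a light tail on another. Fed-Tail rules this out with separate tests that are passed by silence.

### 3.2 Lower Bounds on Uploads

**Theorem 1.** *Let a policy be consistent on $\mathcal S$, let $b$ be a budget, and fix an instance in $\mathcal S$.*

*(a) If the instance is in $\mathcal N$ and $R_e\le Le^b$, then $U\ge(1-o(1))L\sqrt{H/(2b)}$.*

*(b) If the support of some suboptimal $\phi_k$ is unbounded above and $R_e\le Le^b$, then $U=\Omega(L/\sqrt b)$.*

*(c) If some suboptimal $\phi_k$ is Gaussian with variance in $(0,\sigma_c^2)$, then $U=\Omega(L)$.*

*(d) If every $\phi_k$ is supported on $\{\pm\sigma_c\}$ and $|\mu_k|<\sigma_c/4$, then $U\ge(1-o(1))\sigma_c^2L/(6\Delta^2)$.*

Part (b) gives $U/\sqrt{\log T}\to\infty$ on all such instances. Part (c) shows that, for Gaussian populations, a saving in order requires $\sigma_c^2$ to be the true variance. Here and in Theorem 3, the conclusions hold along any subsequence of horizons on which $R_e\le Le^b$.

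### 3.3 The Fed-Tail Algorithm

In the algorithms and proofs we rescale so that $\sigma_c=1$. Given a budget $b$, set
$$r=\sqrt{2b},\qquad \epsilon=\max\{1/\log b,\ (b/L)^{1/8}\}.$$
These satisfy
$$\epsilon\to0,\qquad \epsilon\ge1/\log L,\qquad \epsilon r/\log b\to\infty,\qquad b\le\epsilon^8L.\tag{1}$$
To *commit* to an arm is to make all clients pull it until time $T$. Both of our algorithms use the following primitive, whose uploads have no content.

**Poll$(E,s,n,h)$**

1. Admit $n$ new clients. Each pulls every arm on which the set $E$ depends $\lceil(1+\sigma^2)s^2\rceil$ times and forms her vector $Y$ of sample means.
2. Call the clients in batches, one batch per slot. The cumulative batch sizes are $n_0=0$ and $n_{j+1}=\min\{n,\lfloor(1+\epsilon)(n_j+1)\rfloor\}$. A called client uploads if and only if $Y\in E$.
3. Return *yes* as soon as at least $h$ uploads have arrived. Return *no* if this never happens.

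Fed-Tail forms pilot estimates $\hat\mu_k$ and a candidate $\hat k=\arg\max_k\hat\mu_k$. It sets signs and tolerances
$$z_{\hat k}=1,\quad\delta_{\hat k}=\sqrt\epsilon,\qquad z_k=-1,\quad\delta_k=\hat\mu_{\hat k}-\hat\mu_k-\sqrt\epsilon\quad(k\ne\hat k).$$
*Claim $k$* is the statement $z_k(\mu_k-\hat\mu_k)>-\delta_k$. If all $K$ claims are true, then $\hat k=k_*$. The next routine tests the claims in a set $\mathcal I$.

**Certify$(\mathcal I,s,\lambda)$**

1. Set $G=(\sum_{k\in\mathcal I}\delta_k^{-2})^{1/2}$ and $\gamma=\epsilon s$. For $k\in\mathcal I$, set $u_k=s/(G\delta_k)$ and $E_k=\{z_k(Y_k-\hat\mu_k)\ge u_k\}$.
2. For each $k\in\mathcal I$, run Poll$(E_k,s,\lceil8\lambda e^{u_k^2/2-2\gamma}\rceil,4\lambda)$. Reject if any of these returns yes.
3. Set $h=\lceil\lambda/(s/G-4K\gamma)\rceil$ and run Poll$(\bigcap_{k\in\mathcal I}E_k,s,\lceil2he^{s^2/2+K\gamma}\rceil,h)$. Accept if and only if it returns yes.

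**Algorithm 1: Fed-Tail**

1. *Pilot.* Admit $\lceil\sqrt L\rceil$ clients, who pull each arm once and upload their observations. Let $\hat\mu$ be the average. If some $\delta_k<\sqrt\epsilon$, go to line 5.
2. Run Certify$([K],r,\lceil\epsilon L\rceil)$. If it rejects, go to line 5.
3. Run Certify$(\{\hat k\},r/\epsilon,\lceil(1+\epsilon)L\rceil)$. If it rejects, go to line 5.
4. Run Certify$([K]\setminus\{\hat k\},r,\lceil(1+\epsilon)L\rceil)$. If it accepts, commit to $\hat k$.
5. *Fallback.* In round $j=1,\dots,\lceil\log L\rceil$, admit $\lceil6(1+\sigma^2)4^jL\rceil$ clients, who pull each arm once and upload. Commit to the arm with the best average in this round if it leads by more than $2^{1-j}$, or if this is the last round.

Until commitment, a client with no assigned pull plays $\hat k$. Line 3 uses far more clients than the other lines, but they pull only $\hat k$. Line 2 makes it safe to admit them.

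### 3.4 Regret Analysis

**Theorem 2.** *For every budget $b$, Fed-Tail satisfies $R_e\le Le^{b+\sqrt b}$ and $U=O(L)$ on every instance in $\mathcal S$. On every instance in $\mathcal N$,*
$$U\le(1+o(1))\,L\sqrt{H/(2b)}.$$

Running the algorithm with budget $b-\sqrt b$ gives $R_e\le Le^b$ with the same bound on $U$. Theorem 1(a) is therefore tight, including its constant, and no knowledge of the gaps is needed.

**Corollary 1.** *Let $C=C(T)\to\infty$ with $\log C=o(L)$. With $b=\log C-(\log C)^{2/3}$, Fed-Tail has $R=O(CL)$ on $\mathcal S$ and*
$$R(T)=(1+o(1))\,\frac{C}{\sqrt{2\log C}}\,\sqrt H\,\log T\qquad\text{on }\mathcal N.$$
*No policy consistent on $\mathcal S$ has a smaller leading term on any instance in $\mathcal N$.*

The cost $C$ may grow arbitrarily slowly. On Gaussian populations, the linear dependence on $C$ in the guarantee of Fed2-UCB can thus be improved by a factor of order $\sqrt{\log C}$, and by no more.

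## 4 Special Case: Gaussian Model and Fed-Veto

### 4.1 The Gaussian Model

A subgaussian distribution can have a larger mean without having a heavier right tail. A Gaussian with known variance cannot. In $\mathcal N$, the absence of clients who strongly favor an arm is therefore powerful evidence against that arm. The next theorem limits this effect.

**Theorem 3.** *Let a policy be consistent on $\mathcal N$. On any instance in $\mathcal N$ where $R_e\le Le^b$ for a budget $b$,*
$$U+1\ge L\exp\big(-(1+o(1))\Delta\sqrt{2b}/\sigma_c\big).$$
*If $R_e=O(L)$, then $U=\Omega(L)$.*

### 4.2 The Fed-Veto Algorithm

For a unit vector $v$ and integers $1\le h\le4\lambda$, the routine **Veto$(v,\theta,s,\lambda,h)$** runs
$$\text{Poll}\big(\{\langle v,Y\rangle\ge\theta+s\},\ s,\ \lceil8\lambda s^2e^{s^2/2}\rceil,\ h\big).$$
It accepts the claim $\langle v,\mu\rangle<\theta$ if and only if the poll returns no. Let $\mathbf e_k$ be the $k$-th unit vector, and set $\lambda_1=\lceil L^{1/4}\rceil$, $\lambda_2=\lceil2L\rceil$ and $s_*=2\log^2L$.

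**Algorithm 2: Fed-Veto (one attempt)**

1. *Nomination.* For each level $x=b,b-\epsilon,\dots$ down to $-b$, and for each arm $k$ at that level, run Poll$(\{Y_k\ge x+r\},r,\lceil e^b\rceil,1)$. Stop at the first yes, and set $\hat k=k$, $\hat x=x$ and $\theta=\hat x-2\epsilon$.
2. For each $k\ne\hat k$, run Veto$((\mathbf e_k-\mathbf e_{\hat k})/\sqrt2,0,r,\lambda_1,4\lambda_1)$.
3. Run Veto$(-\mathbf e_{\hat k},-\theta,s_*,\lambda_2,1)$.
4. For each $k\ne\hat k$, run Veto$(\mathbf e_k,\theta,r,\lambda_2,4\lambda_2)$.
5. Commit to $\hat k$.

An attempt is abandoned as soon as the nomination ends without a yes or a test rejects. A new attempt then starts. After $\lceil L\rceil$ failed attempts, the algorithm commits to arm 1. Until commitment, a client with no assigned pull plays the nominee of her own attempt, or arm 1 if there is none.

### 4.3 Theoretical Analysis

**Theorem 4.** *For every budget $b$ and every instance in $\mathcal N$, Fed-Veto satisfies $R_e\le Le^{b+\sqrt b}$ and*
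$$U\le1+o(1)+L\exp\big(-(1-o(1))\Delta\sqrt{2b}/\sigma_c\big).$$

**Corollary 2.** *Fix $a>0$ and an instance in $\mathcal N$. Consider policies that are consistent on $\mathcal N$ and satisfy $R_e\le\exp((a+o(1))(\log\log T)^2)$ on this instance. If $a>\sigma_c^2/(2\Delta^2)$, Fed-Veto with $b=a(\log\log T)^2$ is such a policy and has $U\le1+o(1)$. If $a<\sigma_c^2/(2\Delta^2)$, every such policy has $U\ge(\log T)^{\Omega(1)}$.*

With $b=(\log\log T)^3$, one policy has $U\le1+o(1)$ on all of $\mathcal N$. Its single upload nominates an arm, and silence then confirms the choice with error probability $O(T^{-2})$.

## 5 Related Works

The approximate model and Fed2-UCB are due to Shi and Shen (2021), and the fallback in Fed-Tail follows their idea of admitting clients geometrically. Later work mostly considers a fixed set of clients. It includes regret lower bounds under personalization (Shi, Shen, and Yang 2021; Réda, Vakili, and Kaufmann 2022) and communication-efficient best arm identification (Reddy, Karthik, and Tan 2023; Chen et al. 2022). For agents who share one bandit, bounded expected communication is known (Wang et al. 2020). There a single agent can gather all the evidence, which is impossible under client sampling.

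Letting only informative sensors transmit is known as censoring (Rago, Willett, and Bar-Shalom 1996). Tay, Tsitsiklis, and Win (2007) characterize its error exponents for binary detection, and the censored divergence in Appendix A is standard in that literature. Blum and Sadler (2008) order transmissions by informativeness. The closest precedent for Fed-Veto is Braca, Marano, and Matta (2011), who show that one transmission from the most extreme sensor can give vanishing detection error. Our nomination step uses their idea. A bandit policy needs error near $1/T$ from $T^{o(1)}$ clients with unknown means, which the silent tests provide. The value of rare, strong signals also underlies capacity per unit cost (Verdú 1990).

Our lower bounds use the change of measure of Lai and Robbins (1985), in the form given by Garivier, Ménard, and Stoltz (2019). They also use the rectangle property of protocols (Kushilevitz and Nisan 1997).

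## 6 Conclusion

Sampling many clients does not require hearing from many. The communication of Fed2-UCB is order-optimal on worst-case populations. On Gaussian populations, it remains logarithmic as long as the exploration loss is logarithmic, and it falls at the rates determined here once more exploration is allowed. The results are asymptotic and rely on the exact population variance. The sharp trade-off for Gaussian populations with unknown variance remains open.

## References

Blum, R. S.; and Sadler, B. M. 2008. Energy efficient signal detection in sensor networks using ordered transmissions. *IEEE Trans. Signal Process.*

Braca, P.; Marano, S.; and Matta, V. 2011. Asymptotic properties of one-bit distributed detection with ordered transmissions. arXiv:1103.5142.

Chen, Z.; Karthik, P. N.; Tan, V. Y. F.; and Chee, Y. M. 2022. Federated best arm identification with heterogeneous clients. arXiv:2210.07780.

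Garivier, A.; Ménard, P.; and Stoltz, G. 2019. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.*

Kushilevitz, E.; and Nisan, N. 1997. *Communication Complexity.* Cambridge University Press.

Lai, T. L.; and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*

Rago, C.; Willett, P.; and Bar-Shalom, Y. 1996. Censoring sensors: A low-communication-rate scheme for distributed detection. *IEEE Trans. Aerosp. Electron. Syst.*

Réda, C.; Vakili, S.; and Kaufmann, E. 2022. Near-optimal collaborative learning in bandits. arXiv:2206.00121.

Reddy, K. S.; Karthik, P. N.; and Tan, V. Y. F. 2023. Almost cost-free communication in federated best arm identification. *AAAI.* arXiv:2208.09215.

Shi, C.; and Shen, C. 2021. Federated multi-armed bandits. *AAAI.* arXiv:2101.12204.

Shi, C.; Shen, C.; and Yang, J. 2021. Federated multi-armed bandits with personalization. *AISTATS.* arXiv:2102.13101.

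Tay, W. P.; Tsitsiklis, J. N.; and Win, M. Z. 2007. Asymptotic performance of a censoring sensor network. *IEEE Trans. Inf. Theory.*

Verdú, S. 1990. On channel capacity per unit cost. *IEEE Trans. Inf. Theory.*

Wang, P.-A.; Proutiere, A.; Ariu, K.; Jedra, Y.; and Russo, A. 2020. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS.*

## Appendix A: Proofs for the Lower Bounds

Rescaling to $\sigma_c=1$ multiplies $R_e$ by a constant, which affects none of the results. We write $\varphi$ for the standard normal density and $c$ for constants independent of $T$.

### A.1 The Information Carried by One Speaker

Let $Z_m$ contain client $m$'s local means, a table of $T$ potential observations for each arm, and her random seed. The $Z_m$ are i.i.d. with some law $P_0$. Together with the server's seed $W$, they determine the run.

A *speaker* is client 1 or any client who ever uploads. Let $\Sigma$ be the set of speakers and $V=\mathbb E|\Sigma|$, so that $1\le V\le U+1$. Define the law of a typical speaker by
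$$\rho(\cdot)=\frac1V\sum_m\mathbb P\big(m\in\Sigma,\ (\mu_{k,m}-\mu_k)_{k\ne k_*}\in\cdot\big).$$
We denote the centered local means by $x=(x_k)_{k\ne k_*}$, and set
$$y=L/V,\qquad \Lambda=1+R_e/(\Delta V).$$

An *alternative for arm $k\ne k_*$* multiplies $\phi_k$ by a density $\ell(x_k)>0$ and changes nothing else. We require that it make arm $k$ uniquely optimal and that $D=\mathbb E_{P_0}\log^+(1/\ell)$ be finite. With $Q_0=\ell P_0$, define
$$J(A)=\int_A\log\frac1\ell\,dP_0+P_0(A^c)\log\frac{P_0(A^c)}{Q_0(A^c)}.$$
This is the KL divergence obtained when $Z_m$ is revealed only if it lies in $A$.

**Lemma 1.** *Let the policy be consistent on a class containing the instance and an alternative for arm $k$. Suppose $\psi\ge0$ satisfies $J(A)\le\int_A\psi(x_k)\,dP_0$ for all measurable $A$. Then*
$$(1-o(1))\,y\le\mathbb E_\rho\psi(x_k).$$
*The choice $\psi=\log^+(1/\ell)+2(1+D)\ell$ is always valid.*

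*Proof.* **Step 1: Decomposing the transcript.** Let $\mathcal H=(W,\Sigma,(Z_m)_{m\in\Sigma})$. Denote its laws under the instance and the alternative by $P_{\mathcal H}$ and $Q_{\mathcal H}$.

For $m\ge2$, run the policy with client $m$ muted. The admissions and broadcasts in this run depend only on $W$ and $(Z_j)_{j\ne m}$. Let $A_m$ be the set of values of $Z_m$ for which client $m$ would at some time try to upload in this run. The true and muted runs agree until her first upload. Hence $m\in\Sigma$ if and only if $Z_m\in A_m$. Let $A_1$ be the whole space.

Now fix a set $S\ni1$ and mute all clients outside $S$. In the same way, this defines sets $A_m^S$ for $m\notin S$ that depend only on $(W,Z_S)$. The event $\{\Sigma=S\}$ occurs exactly when two conditions hold:

- every member of $S$ is a speaker in this muted run, a condition that depends only on $(W,Z_S)$;
- $Z_m\notin A_m^S$ for all $m\notin S$.

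On this event, $A_m^S=A_m$. Integrating out the independent variables $Z_m$, $m\notin S$, gives
$$\log\frac{dP_{\mathcal H}}{dQ_{\mathcal H}}=\sum_m\left[\mathbf 1\{Z_m\in A_m\}\log\frac1{\ell(Z_m)}+\mathbf 1\{Z_m\notin A_m\}\log\frac{P_0(A_m^c)}{Q_0(A_m^c)}\right].$$
The sum is finite, and $A_m$ is independent of $Z_m$. Taking expectations,
$$\mathrm{KL}(P_{\mathcal H},Q_{\mathcal H})=\sum_m\mathbb E\,J(A_m)\le V\,\mathbb E_\rho\psi(x_k).$$

**Step 2: Required information.** Let $F$ be the event that client 1 pulls $k_*$ at least $T/2$ times. It is determined by $\mathcal H$. Consistency gives $P_{\mathcal H}(F)\to1$ and $Q_{\mathcal H}(F)\le T^{-1+o(1)}$. By data processing,
$$\mathrm{KL}(P_{\mathcal H},Q_{\mathcal H})\ge P_{\mathcal H}(F)\log\frac1{Q_{\mathcal H}(F)}-\log2\ge(1-o(1))L.$$

**Step 3: Charging silence to the speakers.** If $Q_0(A)\le1/2$, the second term of $J(A)$ is at most $-\log(1-Q_0(A))\le2Q_0(A)$. Otherwise, the log-sum inequality bounds it by $\int_{A^c}\log(1/\ell)\,dP_0\le D\le2DQ_0(A)$. Since $Q_0(A)=\int_A\ell\,dP_0$, the stated $\psi$ is valid. ∎

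**Lemma 2.** *For every $f\ge0$, $\mathbb E_\rho f(x)\le\Lambda\,\mathbb E_{P_0}f(x)$.*

*Proof.* Let $B_m$ be the event that client $m$ is a speaker or pulls a suboptimal arm. On $B_m^c$, the run never reads her data for the suboptimal arms, so changing those data leaves the run unchanged. Thus $B_m$ is determined by the remaining variables and is independent of $(\mu_{k,m})_{k\ne k_*}$. It follows that
$$V\,\mathbb E_\rho f\le\sum_m\mathbb P(B_m)\,\mathbb E_{P_0}f\le(V+R_e/\Delta)\,\mathbb E_{P_0}f.\qquad∎$$

For a unit vector $w\ge0$ and $t>0$, independence gives $\mathbb E_{P_0}\exp(t\sum_kw_k|x_k|)\le2^Ke^{t^2/2}$. Apply Jensen's inequality and Lemma 2, and optimize over $t$:
$$\mathbb E_\rho\sum_{k\ne k_*}w_k|x_k|\le\sqrt{2\log(2^K\Lambda)}.\tag{2}$$
Also, $R_e\le Le^b$ implies
$$\log\Lambda\le b+\log(1+y/\Delta).\tag{3}$$

### A.2 Proof of Theorem 1

We first raise the mean of a Gaussian without making its right tail heavier.

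**Lemma 3.** *Let $\phi$ be a centered Gaussian density and let $d>0$. There is a bounded interval $I$ such that $\phi'=\min\{\phi,\varphi(\cdot-d)\}+\mathbf 1_I$ is a 1-subgaussian probability density with mean $d$.*

*Proof.* Let $\omega=(\varphi(\cdot-d)-\phi)^+$, so that $0\le\omega\le1$. Choose $I$ so that $\mathbf 1_I$ has the same mass and first moment as $\omega$. Then $\phi'=\varphi(\cdot-d)-\omega+\mathbf 1_I$ has mass 1 and mean $d$.

Let $f(x)=e^{t(x-d)}$, and let $\bar f$ be the affine function that agrees with $f$ at the endpoints of $I$. Both $f-\bar f$ and $\omega-\mathbf 1_I$ are nonpositive on $I$ and nonnegative outside it. Therefore
$$\int f\,(\omega-\mathbf 1_I)=\int(f-\bar f)(\omega-\mathbf 1_I)\ge0.$$
Hence $\int f\phi'\le\int f\varphi(\cdot-d)=e^{t^2/2}$. ∎

The ratio $\ell=\phi'/\phi$ is bounded above, and $\ell(x)\ge\min\{1,\varphi(x-d)/\phi(x)\}$. Below, each $\phi_k$ is centered before an alternative is constructed.

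**Part (a).** Fix $\eta>0$. For each $k\ne k_*$, use Lemma 3 with $d=(1+\eta)\Delta_k$. Since $\log^+(1/\ell)\le d|x_k|+d^2/2$, Lemma 1 gives
$$(1-o(1))\,y\le(1+\eta)\Delta_k\,\mathbb E_\rho|x_k|+c.$$
Let $w_k=1/(\Delta_k\sqrt H)$. Multiply by $w_k/\Delta_k$, sum over $k$, and use (2) and (3):
$$(1-o(1))\,y\sqrt H\le(1+\eta)\Big(\sqrt{2b}+\sqrt{2\log(1+y/\Delta)}\Big)+c.$$
As $b\to\infty$, this forces $y\le(1+\eta+o(1))\sqrt{2b/H}$. The claim follows because $\eta$ is arbitrary, $U\ge L/y-1$, and $L/\sqrt b\to\infty$.

**Part (b).** Choose a unit interval $I\subset(\Delta_k,\infty)$ with $\phi_k(I)>0$. Let $\xi=\phi_k(\cdot\mid I)$, with mean $d_0>\Delta_k$, and put $a=d_0+1$. For small $\eta>0$, define
$$\phi'=\eta e^{-a|x|}\phi_k+c_\eta\xi,$$
where $c_\eta\le1$ normalizes the mass. Its mean $d$ tends to $d_0$ as $\eta\to0$. We check that $\phi'$ is 1-subgaussian for small $\eta$.

On $|t|\le1$, the second derivative of its log moment generating function converges uniformly to that of $\xi$, which is at most $1/4$. This gives the required bound on that range.

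For $|t|\ge1$, take $\eta$ small enough that $|d-d_0|\le1/8$. We have
$$\int e^{t(x-d)-a|x|}\,d\phi_k\le e^{a|t|+((|t|-a)^+)^2/2}\le e^{a^2+t^2/2}.$$
Hoeffding's lemma for $\xi$ then gives, for small $\eta$,
$$\int e^{t(x-d)}d\phi'\le\eta e^{a^2+t^2/2}+e^{t^2/8+|t|/8}\le e^{t^2/2}\big(\eta e^{a^2}+e^{-1/4}\big)\le e^{t^2/2}.$$

Fix such an $\eta$ with $d>\Delta_k$. The ratio $\ell$ is bounded above, and $\log^+(1/\ell)\le a|x_k|+c$. Lemma 1, (2) and (3) give $y=O(\sqrt b)$.

**Part (c).** Use Lemma 3 with $d=2\Delta_k$. Because $\phi_k$ has variance below 1, the ratio $\varphi(x-d)/\phi_k(x)$ is bounded away from zero. Thus $\psi$ is bounded, and $y=O(1)$.

**Part (d).** Take an arm with $\Delta_k=\Delta$. Raise its mean by $d>\Delta$, keeping the support $\{\pm1\}$ of the uncentered law and keeping $\mu_k+d<1/4$. The result is 1-subgaussian by Hoeffding's lemma. Moreover, $\ell\ge3/5$ and $|\ell-1|\le\alpha:=4d/3$. In particular,
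$$|P_0(A)-Q_0(A)|\le\alpha\min\{P_0(A),P_0(A^c)\}.$$
Bounding the KL divergence by the $\chi^2$ divergence,
$$J(A)\le\int_A\frac{(1-\ell)^2}{\ell}dP_0+\frac{(P_0(A)-Q_0(A))^2}{Q_0(A^c)}\le\frac{10}3\alpha^2P_0(A)\le6d^2P_0(A).$$
Apply Lemma 1 with $\psi=6d^2$ and let $d\downarrow\Delta$. ∎

### A.3 Proof of Theorem 3

Shift an arm with $\Delta_k=\Delta$ upward by $d>\Delta$. The alternative lies in $\mathcal N$ and has $\ell=e^{dx_k-d^2/2}$, so $\psi\le c(e^{dx_k}+e^{-dx_k})$. Let $q=1+\sqrt{2\log\Lambda}/d$. Jensen's inequality and Lemma 2 give
$$\mathbb E_\rho e^{\pm dx_k}\le\big(\Lambda e^{q^2d^2/2}\big)^{1/q}\le\exp\big(d\sqrt{2\log\Lambda}+d^2/2\big).$$
By Lemma 1 and (3),
$$\log y\le d\sqrt{2b+2\log(1+y/\Delta)}+c.$$
Hence $\log y\le(d+o(1))\sqrt{2b}$, and letting $d\downarrow\Delta$ proves the first claim. If $R_e=O(L)$, the same inequality holds with constant $b$ and gives $y=O(1)$. ∎

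## Appendix B: Proofs for the Regret Analysis

### B.1 Properties of a Poll

Every poll uses new clients, so the next two lemmas hold conditionally on the past.

**Lemma 4.** *Let $p=\mathbb P(Y\in E)$ and $B\sim\mathrm{Bin}(n,p)$. Poll$(E,s,n,h)$ has the following properties.*

*(i) It lasts $O(s^2+\epsilon^{-1}\log(n+1))$ slots.*

*(ii) Its expected number of uploads is at most $(1+\epsilon)\mathbb E\min\{B,h\}$.*

*(iii) $\mathbb P(\text{yes})\le\min\{np/h,(enp/h)^h\}$. If $np\ge2h$, then $\mathbb P(\text{no})\le e^{-np/8}$.*

*Proof.* Until the last batch, $n_{j+1}+1\ge(1+\epsilon)(n_j+1)$, which gives (i).

Let $\tau$ be the index of the $h$-th client with $Y\in E$, or $n$ if there is none. The number of clients called is a bounded stopping time and is at most $(1+\epsilon)\tau$. By Wald's identity, the expected number of uploads is at most $(1+\epsilon)p\,\mathbb E\tau=(1+\epsilon)\mathbb E\min\{B,h\}$.

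Finally, $\mathbb P(\text{yes})=\mathbb P(B\ge h)$. Part (iii) follows from Markov's inequality, the bound $\binom nhp^h$, and the Chernoff bound. ∎

**Lemma 5.** *In a poll with parameter $s$, let $X=\langle v,Y-\mu\rangle$ for a unit vector $v$ supported on the sampled arms.*

*(i) On $\mathcal S$, $\mathbb P(X\ge u+g)\le\exp(1-u^2/2-ug)$ for $0\le u\le s$ and all real $g$.*

*(ii) On $\mathcal N$, $\mathbb P(X\ge u)\ge s^{-2}e^{-u^2/2}$ for $0\le u\le2s$ and large $s$.*

*Proof.* The variable $X$ is $\sqrt{1+s^{-2}}$-subgaussian. Markov's inequality for $e^{uX}$ gives (i).

On $\mathcal N$, $X$ is a standard normal variable plus observation noise. Given the local means, the noise is centered and has variance at most $s^{-2}$. By Cantelli's inequality, it is at least $-1/s$ with conditional probability at least $1/2$. Therefore
$$\mathbb P(X\ge u)\ge\frac{\varphi(u+2/s)}{2s}\ge s^{-2}e^{-u^2/2}.\qquad∎$$

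### B.2 Proof of Theorem 2

Let $\mathcal G$ be the event that $|\hat\mu_k-\mu_k|\le\epsilon/2$ for all $k$. By (1),
$$\mathbb P(\mathcal G^c)\le2K\exp\left(-\frac{\epsilon^2\sqrt L}{8(1+\sigma^2)}\right)\le e^{-L^{1/3}}.$$
On $\mathcal G$, we have $\hat k=k_*$ and $\delta_k=\Delta_k-o(1)$ for $k\ne k_*$.

In any call to Certify, $\sum_ku_k^2=s^2$ and $G\le\sqrt{K/\epsilon}$. Thus $4K\gamma=o(s/G)$ and $h=\lceil(1+o(1))\lambda G/s\rceil\le\lambda$. Also $\gamma/\log s\to\infty$, by (1).

**Step 1: False claims are rejected.** Condition on the pilot, and suppose claim $j\in\mathcal I$ is false. We show that Certify accepts with probability at most $e^{-\lambda}$. Let $p_k=\mathbb P(E_k)$.

If some $p_k\ge e^{-u_k^2/2+2\gamma}$, the poll for $E_k$ has $np\ge8\lambda$. It returns no with probability at most $e^{-\lambda}$.

Otherwise every $p_k$ is below that bound. Since claim $j$ is false, $E_j\subseteq\{z_j(Y_j-\mu_j)\ge u_j+\delta_j\}$. Lemma 5(i) and $u_j\delta_j=s/G$ give $p_j\le e^{1-u_j^2/2-s/G}$. By independence across arms, the joint poll has
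$$p\le\exp(1-s^2/2-s/G+2K\gamma).$$
Consequently $enp/h\le3e^2e^{3K\gamma-s/G}\le e^{4K\gamma-s/G}$. By Lemma 4(iii) and the choice of $h$, this poll returns yes with probability at most $e^{-\lambda}$.

**Step 2: Number of uploads.** With probability $1-O(T^{-3}\log L)$, all averages in every fallback round $j$ are accurate to within $2^{-j}$. The fallback then commits to $k_*$, no later than the first round with $2^{2-j}<\Delta$. It never admits more than $L^{O(1)}$ clients. Conditional on being entered, it therefore uses $O(L)$ clients and uploads in expectation. There are $O(1)$ polls, each with threshold $O(L)$, so $U=O(L)$ on $\mathcal S$.

Now take an instance in $\mathcal N$ and a pilot in $\mathcal G$. Lemma 5 gives
$$e^{-u_k^2/2-\gamma}\le p_k\le e^{-u_k^2/2+\gamma}.$$
Each poll in line 2 of Certify has $np\le8\lambda e^{-\gamma}+1$. It uses $o(L/r)$ expected uploads and returns yes with probability at most $e^{-\lambda}$. Each joint poll has $np\ge2h$. It uses at most $(1+\epsilon)h$ expected uploads and returns no with probability at most $e^{-h/4}$.

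In lines 2 and 3 of Fed-Tail, $G=(1+o(1))\epsilon^{-1/2}$, which gives $h=(1+o(1))\sqrt\epsilon L/r$. In line 4, $G=(1+o(1))\sqrt H$, which gives $h=(1+o(1))\sqrt HL/r$. All three values exceed $L^{1/3}$, so the fallback is entered with probability at most $e^{-L^{1/4}}$.

The pilot uses $\lceil\sqrt L\rceil=o(L/r)$ uploads, and $\mathcal G^c$ and the fallback contribute $o(1)$. Hence $U\le(1+o(1))\sqrt HL/r$.

**Step 3: Exploration loss.** Take any instance in $\mathcal S$. The algorithm commits within $L^{O(1)}$ slots. Lines 1, 2 and 4 admit $O(Le^{b+K\epsilon r})$ clients. Line 3 admits $O(Le^{b/\epsilon^2+Kr})$. By (1), the total number of clients is at most $e^{\epsilon L/2}$. We bound the loss in three parts.

- *Before commitment, when $\hat k=k_*$.* Only assigned pulls outside line 3 cause loss. Each client makes $O(b)$ of them, so the expected loss is $O(bLe^{b+K\epsilon r})$.
- *Before commitment, when $\hat k\ne k_*$.* This event has probability at most $e^{-L^{1/3}}$, so clients outside line 3 contribute $o(Le^{b+K\epsilon r})$. By Step 1, line 3 is reached with conditional probability at most $e^{-\epsilon L}$, so its clients contribute $o(1)$.
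- *After commitment.* By Steps 1 and 2, the chosen arm is wrong with probability $O(e^{-(1+\epsilon)L})$. Multiplying by $O(Te^{\epsilon L/2})$ gives $o(1)$.

Altogether, $R_e\le Le^{b+o(\sqrt b)}$. ∎

### B.3 Proof of Theorem 4

**Step 1: The veto test.** If $\langle v,\mu\rangle\ge\theta$, Lemma 5(ii) gives $np\ge8\lambda\ge2h$. A false claim is thus accepted with probability at most $e^{-\lambda}$. If $\langle v,\mu\rangle\le\theta-g$, Lemma 5(i) gives
$$np\le25\lambda s^2e^{-sg}.\tag{4}$$
The test uses at most $2np$ expected uploads and rejects with probability at most $np/h$.

**Step 2: The nomination.** By Lemma 4(ii), a poll with $h=1$ uses at most $(1+\epsilon)\mathbb P(\text{yes})$ expected uploads. The nomination stops at the first yes, so it uses at most $1+\epsilon$ in total.

By Lemma 5(i), the poll for $(k,x)$ returns yes with probability at most $2e^{1-r(x-\mu_k)}$. Let $x_0$ be the level in $(\mu_*-2\epsilon,\mu_*-\epsilon]$. By Lemma 5(ii) and (1), the poll for $(k_*,x_0)$ returns no with probability at most
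$$\exp\big(-r^{-2}e^{\epsilon r-\epsilon^2/2}\big)\le e^{-b}.$$
Define
$$\mathcal G_1=\{\hat k=k_*,\ \hat x\ge x_0\},\qquad\mathcal G_2=\mathcal G_1\cap\{\hat x\le\mu_*+\epsilon\}.$$
Summing over levels gives geometric series with ratio $e^{-\epsilon r}\to0$. Therefore
$$\mathbb P(\mathcal G_1^c)=O(e^{-r(\Delta-2\epsilon)}),\qquad\mathbb P(\mathcal G_2^c)=o(1).$$

**Step 3: Number of uploads.** On $\mathcal G_1^c$, lines 2–4 use $O(L)$ expected uploads, which contributes $O(Le^{-r(\Delta-2\epsilon)})$. On $\mathcal G_1$, we apply (4) to each line.

- Line 2 has $g\ge\Delta/\sqrt2$. Its expected number of uploads is
$$O\big(L^{1/4}r^2e^{-r\Delta/\sqrt2}\big)=o\big((Le^{-r\Delta})^{1/4}\big)=o(1+Le^{-r\Delta}).$$
- On $\mathcal G_2$, line 3 has $g\ge\epsilon$ and hence $s_*g\ge2\log L$, so it uses $o(1)$ expected uploads. On $\mathcal G_2^c$ it uses at most $1+\epsilon$, which also contributes $o(1)$.
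- Line 4 has $g\ge\Delta-4\epsilon$ and uses $O(Lr^2e^{-r(\Delta-4\epsilon)})$ expected uploads.

One attempt thus uses at most $1+o(1)+Le^{-(1-o(1))r\Delta}$ expected uploads. On $\mathcal G_2$, the same estimates give $np/h=o(1)$ for every test, so an attempt commits with probability $1-o(1)$. Attempts are independent and identically distributed. Their number has mean $1+o(1)$ and bounded second moment, and the bound on $U$ follows.

**Step 4: Exploration loss.** An attempt lasts $(b\log L)^{O(1)}$ slots. Its lines 1 and 2 admit at most $L^{1/4}e^bb^{O(1)}$ clients. Charge each of them the largest gap in every slot before commitment. By the second-moment bound, their expected loss is at most $Le^bb^{O(1)}$.

Next consider the clients of lines 3 and 4 before commitment. If their nominee is $k_*$, only the assigned pulls in line 4 cause loss, which is $O(Lr^4e^b)$ per attempt. A wrong nominee passes line 2 with probability at most $e^{-\lambda_1}$. In that case the loss is at most $\exp(b+O(\log^4L))$, so its expectation is $o(e^b)$.

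If $\hat k\ne k_*$, then one of the claims $\mu_{\hat k}>\theta$ and $\mu_{k_*}<\theta$ is false. Each attempt therefore commits wrongly with probability at most $e^{-\lambda_2}\le T^{-2}$. All $\lceil L\rceil$ attempts fail with probability at most $T^{-2}$. There are fewer than $T$ clients, so the expected loss after commitment is $O(1)$. Altogether, $R_e\le Le^bb^{O(1)}$. ∎

### B.4 Proofs of the Corollaries

For Corollary 1, Theorem 2 gives $R_e\le CL\exp(-\frac12(\log C)^{2/3})$, which is negligible beside $CL/\sqrt{\log C}$. Since $b\sim\log C$, the upper bounds follow. The lower bound is immediate at horizons where $R>CL$. At the other horizons, $R_e\le Le^{\log C}$, and Theorem 1(a) applies with $b=\log C$.

For Corollary 2, take $b=(a+o(1))\log^2L$ in Theorems 3 and 4. The exponential term in both equals $L^{1-\Delta\sqrt{2a}/\sigma_c+o(1)}$, and the exponent changes sign at $a=\sigma_c^2/(2\Delta^2)$. ∎
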